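\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp minimax inequality for compact pseudo-continuous zero-sum games in mixed strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the minimax theorem in mixed strategies survives when continuity is relaxed to pseudo-continuity. For a pseudo-continuous payoff $f$ on a product of two compact Hausdorff spaces, the lower and upper values satisfy
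$(\uv-\lv)^2\leq(\lv-\min f)(\max f-\uv)$.
Every pair of values between $\min f$ and $\max f$ for which the inequality is strict occurs on the unit square. In particular, the duality gap is at most one third of the oscillation of $f$. This constant is optimal, even if $f$ is quasi-concave in the variable of the maximizer. We also compute, for each nondecreasing function $h$ on $[0,1]$, the supremum of the gaps of the payoffs $h\circ u$ with $u$ continuous.
\end{abstract}

\section{Introduction}
Morgan and Scalzo \cite{MS04,MS07} proposed pseudo-continuity as an ordinal substitute for continuity, and they proved that compact quasi-concave games with pseudo-continuous payoffs have Nash equilibria. Later, Scalzo \cite{Scalzo} identified the pseudo-continuous functions on a connected space with the increasing transforms of continuous functions. From this representation, Cotrina \cite{Cotrina} deduced that the theorem of Morgan and Scalzo is equivalent to its continuous counterpart. He did the same for a pseudo-continuous version of Ky Fan's minimax inequality.

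All these existence results assume quasi-concavity. For continuous payoffs one can drop that assumption by passing to mixed strategies \cite{G52}, so it is natural to ask whether the equivalences of \cite{Cotrina} reach that far. Their proofs do not, because an increasing transform does not commute with expectation. Our aim is to measure exactly what is lost in two-person zero-sum games.

Glicksberg \cite{G50} proved that a compact game with a bounded semicontinuous payoff has a value. Other sufficient conditions are due to Mertens \cite{Mertens}, Dasgupta and Maskin \cite{DM} and Reny \cite{Reny}; see \cite{KPS} for a recent account, and for existence in finitely additive strategies. The work closest to ours is the example of Sion and Wolfe \cite{SW}. Their payoff is the sign of $(y-x)(y-x-\frac12)$ on the unit square, and its lower and upper values are $1/3$ and $3/7$. Adding a small positive multiple of this polynomial makes the payoff pseudo-continuous. Thus their example already shows that a pseudo-continuous game may have no value, with a gap close to $1/21$ of the oscillation of the payoff. To our knowledge, no bound in the other direction was known for this class.

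We prove that the lower and upper values of a pseudo-continuous payoff $f$ on compact Hausdorff strategy spaces satisfy
\[
(\uv-\lv)^2\leq(\lv-\min f)(\max f-\uv),
\]
and we determine all the pairs $(\lv,\uv)$ that occur. It follows that the supremum of the gap, relative to the oscillation, is $1/3$. This remains so under the assumptions of \cite[Proposition 4.2]{Cotrina}, that is, when $f$ is also quasi-concave in the variable of the maximizer. For a fixed transform $h$ we give a formula, in terms of the jumps of $h$, for the supremum of the gaps of the games $h\circ u$ with $u$ continuous. It vanishes only in the cases covered by Glicksberg's theorem.

Our upper bounds compare iterated limits of expected payoffs, a device that Young \cite{Young} used to prove the existence of a value. Our examples combine Wald's game of naming the larger number \cite{Wald} with the jointly controlled lotteries of Aumann, Maschler and Stearns \cite{AM}.

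Section \ref{pre} fixes the notation. The minimax inequality is proved in Section \ref{upper}. In Section \ref{sharp} we show that it is sharp and we treat a fixed transform. Lastly, Section \ref{other} considers quasi-concave payoffs, sums of pseudo-continuous functions, and weaker forms of pseudo-continuity.

\section{Definitions and preliminary results}\label{pre}
Let $Z$ be a topological space. A function $f:Z\to\R$ is called:
\begin{itemize}
\item \emph{upper pseudo-continuous} if $\{f\geq c\}$ is closed for every $c\in f(Z)$;
\item \emph{lower pseudo-continuous} if $\{f\leq c\}$ is closed for every $c\in f(Z)$;
\item \emph{pseudo-continuous} if both properties hold.
\end{itemize}
We write $\osc f=\sup f-\inf f$, and ``increasing'' always means strictly increasing.

The next result is a standard consequence of the gap lemma of Debreu \cite{Debreu}. For connected spaces it is \cite[Theorem 3.2]{Scalzo}.

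\begin{proposition}[Debreu, Scalzo]\label{rep}
A function $f:Z\to\R$ is pseudo-continuous exactly when $f=h\circ u$ for some continuous $u:Z\to\R$ and some increasing $h:u(Z)\to\R$.
\end{proposition}

\begin{remark}\label{norm}
If $Z$ is compact and $f$ is not constant, we may assume that $\min u=0$ and $\max u=1$, and extend $h$ affinely to each component of $[0,1]\setminus u(Z)$. Then $h$ is increasing on $[0,1]$, with $h(0)=\min f$ and $h(1)=\max f$.
\end{remark}

A \emph{scale} is a nondecreasing function $h:[0,1]\to\R$. Its left and right jumps are
\[
\lambda_t=h(t)-h(t-)\quad\mbox{and}\quad\rho_t=h(t+)-h(t),
\]
where $h(0-)=h(0)$ and $h(1+)=h(1)$. There is a continuous function $h_c$ such that
\begin{equation}\label{dec}
h=h_c+\sum_t\big(\lambda_t\one_{[t,1]}+\rho_t\one_{(t,1]}\big),
\end{equation}
and the series converges uniformly.

From now on, $X$ and $Y$ are non-empty compact Hausdorff spaces. The sets $\Delta(X)$ and $\Delta(Y)$ of \emph{mixed strategies} consist of the Radon probability measures, and they are compact in the weak$^*$ topology. Let $\mathcal B$ be the space of bounded functions on $X\times Y$ that are measurable for the product of the Borel $\sigma$-algebras. It contains the continuous functions by the Stone--Weierstrass theorem, and hence their compositions with scales. For $f\in\mathcal B$ we put $f(\mu,\nu)=\int f\,d(\mu\otimes\nu)$ and
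\[
\lv(f)=\sup_{\mu\in\Delta(X)}\inf_{\nu\in\Delta(Y)}f(\mu,\nu),\qquad
\uv(f)=\inf_{\nu\in\Delta(Y)}\sup_{\mu\in\Delta(X)}f(\mu,\nu).
\]
The \emph{duality gap} is $\gap(f)=\uv(f)-\lv(f)\geq0$, and the game \emph{has a value} when it is zero. Both $\lv$ and $\uv$ are $1$-Lipschitz for the uniform norm and commute with increasing affine maps.

The values of our examples will be estimated as follows.

\begin{lemma}\label{fatou}
Let $f\in\mathcal B$. If a sequence $(\mu_n)$ in $\Delta(X)$ satisfies $\liminf_nf(\mu_n,y)\geq c$ for all $y\in Y$, then $\uv(f)\geq c$. If a sequence $(\nu_n)$ in $\Delta(Y)$ satisfies $\limsup_nf(x,\nu_n)\leq c$ for all $x\in X$, then $\lv(f)\leq c$.
\end{lemma}
\begin{proof}
In the first case, Fatou's lemma gives $\liminf_nf(\mu_n,\nu)\geq c$ for every $\nu$. The second case is symmetric.
\end{proof}

\section{On the minimax theorem under pseudo-continuity}\label{upper}
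We begin by attaching four linear functionals to a game.

\begin{lemma}\label{four}
For each $f\in\mathcal B$ there are positive linear functionals $P,P_0,Q,Q_0$ on $\mathcal B$ and a product probability measure $R$ on $X\times Y$ such that:
\begin{enumerate}
\item[(i)] $P(f)$ and $Q_0(f)$ are at least $\uv(f)$, while $P_0(f)$ and $Q(f)$ are at most $\lv(f)$;
\item[(ii)] on a continuous function $g$, the four functionals equal $R(g)=\int g\,dR$;
\item[(iii)] if $g=\one_{\{w>0\}}$ with $w$ continuous, then $P_0(g)\leq P(g)$ and $Q_0(g)\leq Q(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F\subset\Delta(Y)$ be finite and non-empty, and let $c<\uv(f)$. The convex set $\{(f(\mu,\nu))_{\nu\in F}:\mu\in\Delta(X)\}$ meets the open orthant $(c,\infty)^F$. Otherwise, a separating hyperplane would give a convex combination $\nu$ of elements of $F$ with $\sup_\mu f(\mu,\nu)\leq c$, which is impossible.

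Letting $F$ and $c$ increase, and arguing symmetrically for the other player, we obtain nets $(\mu_i)$ and $(\nu_j)$ such that
\begin{equation}\label{nets}
\liminf_if(\mu_i,\nu)\geq\uv(f)\ \mbox{ for all }\nu,\qquad
\limsup_jf(\mu,\nu_j)\leq\lv(f)\ \mbox{ for all }\mu.
\end{equation}
We pass to universal subnets. Then every bounded real function converges along them, and they have weak$^*$ limits $\mu_*$ and $\nu_*$. Set $R=\mu_*\otimes\nu_*$ and
\begin{align*}
P(g)&=\lim_j\lim_ig(\mu_i,\nu_j),& P_0(g)&=\lim_jg(\mu_*,\nu_j),\\
Q(g)&=\lim_i\lim_jg(\mu_i,\nu_j),& Q_0(g)&=\lim_ig(\mu_i,\nu_*).
\end{align*}
Item (i) follows from \eqref{nets}. If $g$ is continuous, then $g(\mu,\nu)$ is continuous in each variable, which gives (ii).

The function $g$ in (iii) is the limit of a nondecreasing sequence of continuous functions, so $g(\mu,\nu)$ is lower semicontinuous in each variable. Hence $g(\mu_*,\nu_j)\leq\lim_ig(\mu_i,\nu_j)$ for all $j$, and $g(\mu_i,\nu_*)\leq\lim_jg(\mu_i,\nu_j)$ for all $i$. This proves (iii).
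\end{proof}

Under $R$, a continuous function $u$ may take a value $t$ with positive probability. The next lemma says that, on transforms of $u$, the four functionals differ only in how much of this probability they place just above or just below $t$.

\begin{lemma}\label{atoms}
Let $P,P_0,Q,Q_0,R$ be as in Lemma \ref{four}, and let $u:X\times Y\to[0,1]$ be continuous. For $t\in[0,1]$ and $S\in\{P,P_0,Q,Q_0\}$, put $m_t=R(\one_{\{u=t\}})$ and
\[
S^+(t)=S(\one_{\{u>t\}})-R(\one_{\{u>t\}}),\qquad S^-(t)=S(\one_{\{u<t\}})-R(\one_{\{u<t\}}).
\]
Then
\begin{equation}\label{mass}
S^\pm(t)\geq0,\quad S^+(t)+S^-(t)\leq m_t,\quad P_0^\pm(t)\leq P^\pm(t),\quad Q_0^\pm(t)\leq Q^\pm(t).
\end{equation}
Moreover, for every scale $h$,
\begin{equation}\label{formula}
S(h\circ u)=R(h\circ u)+\sum_t\big(\rho_tS^+(t)-\lambda_tS^-(t)\big),
\end{equation}
and consequently
\begin{equation}\label{diff}
(P-P_0)(h\circ u)\leq\sum_t\rho_tP^+(t),\qquad (Q_0-Q)(h\circ u)\leq\sum_t\lambda_tQ^-(t).
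\end{equation}
\end{lemma}
\begin{proof}
Take continuous functions $g_n\uparrow\one_{\{u>t\}}$. Then $S(\one_{\{u>t\}})\geq S(g_n)=R(g_n)$, and monotone convergence gives $S^+(t)\geq0$. In the same way $S^-(t)\geq0$. Since $S(\one_{\{u\neq t\}})\leq S(1)=1$, we have $S^+(t)+S^-(t)\leq m_t$. The rest of \eqref{mass} is Lemma \ref{four}(iii).

Being positive, $S$ is continuous for the uniform norm. Thus \eqref{formula} follows from \eqref{dec}, Lemma \ref{four}(ii) and the identity $\one_{\{u\geq t\}}=1-\one_{\{u<t\}}$. Finally, \eqref{diff} follows from \eqref{mass} and \eqref{formula}.
\end{proof}

We can now prove the minimax inequality.

\begin{theorem}\label{main}
Let $X$ and $Y$ be compact Hausdorff spaces and let $f:X\times Y\to\R$ be pseudo-continuous. Then
\[
\big(\uv(f)-\lv(f)\big)^2\leq\big(\lv(f)-\min f\big)\big(\max f-\uv(f)\big),
\]
and the inequality is strict if the game has no value.
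\end{theorem}
\begin{proof}
Put $a=\lv(f)$ and $b=\uv(f)$. We may assume that $a<b$, $\min f=0$ and $\max f=1$. Write $f=h\circ u$ as in Remark \ref{norm}, apply the two previous lemmas, and set $x_t=P^+(t)$ and $y_t=Q^-(t)$. Both numbers lie in $[0,m_t]$. All sums below run over the countable set where $m_t>0$. By Lemma \ref{four}(i) and \eqref{diff},
\begin{equation}\label{sq}
0<(b-a)^2\leq\Big(\sum_t\rho_tx_t\Big)\Big(\sum_t\lambda_ty_t\Big).
\end{equation}

Next we bound $a$ and $1-b$ from below. We have $R(f)\geq\sum_tm_th(t)$ and $P_0^-(t)\leq P^-(t)\leq m_t-x_t$. Therefore \eqref{formula} gives
\[
a\geq P_0(f)\geq\sum_tA_t,\quad\mbox{where }A_t=m_th(t-)+\lambda_tx_t.
\]
Similarly, $1-R(f)\geq\sum_tm_t(1-h(t))$ and $Q_0^+(t)\leq Q^+(t)\leq m_t-y_t$, so
\[
1-b\geq1-Q_0(f)\geq\sum_tB_t,\quad\mbox{where }B_t=m_t(1-h(t+))+\rho_ty_t.
\]

For every $t$ we have
\begin{equation}\label{diag}
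A_tB_t\geq(\rho_tx_t)(\lambda_ty_t).
\end{equation}
If the right side is positive, then $m_t>0$ and $t<1$. In that case $h(t+)<1$, and \eqref{diag} is strict.

Now let $t<s$. Since $h$ is increasing, $h(s-)>h(t+)\geq\lambda_t+\rho_t$ and $1-h(t+)>\lambda_s+\rho_s$. Hence
\begin{equation}\label{off}
A_sB_t\geq m_sm_t(\lambda_t+\rho_t)(\lambda_s+\rho_s)\geq(\rho_sx_s)(\lambda_ty_t)+(\rho_tx_t)(\lambda_sy_s),
\end{equation}
and the first inequality is strict if the last expression is positive.

The right sides of \eqref{diag} and \eqref{off} add up to the product in \eqref{sq}, so at least one of them is positive. We conclude that
\[
a(1-b)\geq\sum_{t\leq s}A_sB_t>(b-a)^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{third}
Under the assumptions of Theorem \ref{main}, $\gap(f)\leq\frac13\osc f$.
\end{corollary}
\begin{proof}
The inequality of arithmetic and geometric means gives $\gap(f)\leq\frac12(\osc f-\gap(f))$.
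\end{proof}

\section{Sharpness of the minimax inequality}\label{sharp}
We will build games on finite unions of intervals. The first lemma transfers them to the unit square. We write $[r]=\min\{1,\max\{0,r\}\}$.

\begin{lemma}\label{fill}
Let $A\subsetneq[0,1]$ be a non-empty finite union of closed intervals, and let $w:A\times A\to[0,1]$ be Lipschitz. There is a Lipschitz function $u$ from $[0,1]^2$ onto $[0,1]$ such that $\lv(h\circ u)=\lv(h\circ w)$ and $\uv(h\circ u)=\uv(h\circ w)$ for every scale $h$.
\end{lemma}
\begin{proof}
Let $d=\dist(\cdot,A)$. Extend $w$ to an $L$-Lipschitz function $\tilde w:[0,1]^2\to[0,1]$, with $L$ so large that $L\max d\geq1$. Define
\[
u(x,y)=\big[\tilde w(x,y)-Ld(x)+Ld(y)\big].
\]
This function extends $w$ and takes the values $0$ and $1$, so it is onto. Let $\pi(x)$ be the smallest point of $A$ nearest to $x$. Then
\[
u(x,y)\leq w(\pi(x),y)\ \mbox{ if }y\in A,\qquad u(x,y)\geq w(x,\pi(y))\ \mbox{ if }x\in A.
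\]
By the first inequality, a mixed strategy of the maximizer guarantees no more in $h\circ u$ than its image under $\pi$ guarantees in $h\circ w$. By the second, a mixed strategy carried by $A$ guarantees the same amount in both games. Hence the lower values agree. The argument for the upper values is symmetric.
\end{proof}

Our building blocks are four functions $w_k:[0,1]^2\to[-1,1]$. The table gives the eventual sign of $w_k(\xi,\eta)$ when one variable is fixed and the other tends to $1$ from below.
\[
\begin{array}{c|c|c|c|c|c}
 & & p & p_0 & q & q_0\\
k & w_k(\xi,\eta) & \eta<1,\ \xi\uparrow1 & \xi=1,\ \eta\uparrow1 & \xi<1,\ \eta\uparrow1 & \eta=1,\ \xi\uparrow1\\ \hline
0 & (\xi-\eta)(1-\xi)(1-\eta) & + & 0 & - & 0\\
1 & 1-\xi & + & 0 & + & +\\
2 & \eta-1 & - & - & - & 0\\
3 & \eta-\xi & - & - & + & +
\end{array}
\]
Given a scale $h$ and $t\in[0,1]$, let $z(t,k)\in\R^4$ be the vector obtained from row $k$ by replacing $+$, $0$, $-$ with $h(t+)$, $h(t)$, $h(t-)$. We identify $\Z_n\times[0,1]$, affinely on each piece, with a union of $n$ disjoint closed subintervals of $[0,1)$.

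\begin{lemma}\label{lottery}
Let $h$ be a scale. For $r\in\Z_n$, let $t_r\in[0,1]$ and $k_r\in\{0,1,2,3\}$, and put $(p,p_0,q,q_0)=\frac1n\sum_rz(t_r,k_r)$. On $(\Z_n\times[0,1])^2$ consider the Lipschitz function
\[
w\big((i,\xi),(j,\eta)\big)=\big[t_{i-j}+\delta\,w_{k_{i-j}}(\xi,\eta)\big].
\]
For every $\varepsilon>0$ and all sufficiently small $\delta>0$,
\[
\uv(h\circ w)\geq\min\{p,q_0\}-\varepsilon\quad\mbox{and}\quad\lv(h\circ w)\leq\max\{p_0,q\}+\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $g$ equal $h(t_{i-j}+)$, $h(t_{i-j})$ or $h(t_{i-j}-)$ according as $w_{k_{i-j}}(\xi,\eta)$ is positive, zero or negative. For small $\delta$ we have $|g-h\circ w|\leq\varepsilon$.

Let $\mu_\xi$ be uniform on $\Z_n\times\{\xi\}$. Against any pure strategy of the opponent, it makes $i-j$ uniform on $\Z_n$. Thus, as $\xi\uparrow1$, the payoff $g(\mu_\xi,(j,\eta))$ tends to $p$ if $\eta<1$ and to $q_0$ if $\eta=1$. As $\eta\uparrow1$, the payoff $g((i,\xi),\mu_\eta)$ tends to $q$ if $\xi<1$ and to $p_0$ if $\xi=1$. Lemma \ref{fatou} gives $\uv(g)\geq\min\{p,q_0\}$ and $\lv(g)\leq\max\{p_0,q\}$.
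\end{proof}

The following result shows that Theorem \ref{main} is the only restriction on the two values.

\begin{theorem}\label{region}
Let $0\leq a\leq b\leq1$. There is a pseudo-continuous function $f$ on $[0,1]^2$ with $\min f=0$, $\max f=1$, $\lv(f)=a$ and $\uv(f)=b$ if, and only if,
\[
a=b\quad\mbox{or}\quad(b-a)^2<a(1-b).
\]
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{main}. If $a=b$, take as $f$ the function $u$ given by Lemma \ref{fill} for $w\equiv a$. Otherwise, choose a rational $\theta\in(0,1)$ such that
\begin{equation}\label{theta}
\frac{b-a}{1-b}<\frac{\theta}{1-\theta}<\frac{a}{b-a},
\end{equation}
and put $N=1-\theta+\theta^2$. For $\varepsilon>0$, let $h_1(t)-\varepsilon t$ be $0$, $\theta$ or $1$ according as $t<\frac12$, $t=\frac12$ or $t>\frac12$.

Apply Lemma \ref{lottery} to $h_1$, with $\delta\leq\frac14$ and all $t_r=\frac12$. Use the rows $0$, $1$, $2$ in the proportions $\theta(1-\theta)/N$, $\theta^2/N$, $(1-\theta)^2/N$. Then
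\[
p=q_0=\frac{\theta}{N}+\frac\varepsilon2,\qquad p_0=q=\frac{\theta^2}{N}+\frac\varepsilon2.
\]
Thus $a'=\lv(h_1\circ w)\leq\theta^2/N+2\varepsilon$ and $b'=\uv(h_1\circ w)\geq\theta/N-\varepsilon$. Note that $1-\theta/N=(1-\theta)^2/N$. For small $\varepsilon$ we therefore have $a'<b'$ and, by \eqref{theta},
\[
\frac{a'}{b'-a'}<\frac{a}{b-a},\qquad\frac{1+\varepsilon-b'}{b'-a'}<\frac{1-b}{b-a}.
\]
Hence the increasing affine map $T$ with $T(a')=a$ and $T(b')=b$ sends $[0,1+\varepsilon]$ into $(0,1)$.

We can then choose an increasing scale $h$ with $h(0)=0$ and $h(1)=1$ that equals $T\circ h_1$ on $[\frac14,\frac34]$. This interval contains the range of $w$, so $h\circ w$ has lower value $a$ and upper value $b$. With $u$ as in Lemma \ref{fill}, the function $f=h\circ u$ has the required properties.
\end{proof}

Letting $a\downarrow\frac13$ and $b=1-a$, we see that the constant of Corollary \ref{third} is optimal.

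\begin{remark}
For $\theta=\frac12$ the underlying game is a variant of rock-paper-scissors; take $n=3$ and $k_r=r$. Each player shows a hand and names a number in $[0,1]$. The better hand wins, unless its owner has named $1$. With equal hands the larger number wins, unless it is $1$. All other outcomes are draws.

Here $w(x,y)+w(y,x)=1$. The function $u$ of Lemma \ref{fill} inherits this property if we replace $\tilde w(x,y)$ with $\frac12(\tilde w(x,y)+1-\tilde w(y,x))$. Then $f=\sgn(u-\frac12)+\varepsilon(u-\frac12)$ is antisymmetric and pseudo-continuous, and $\uv(f)\geq\frac13-\varepsilon$. Thus, for $0<\varepsilon<\frac13$, it violates the mixed form of Ky Fan's inequality, $\uv(f)\leq\sup_\mu f(\mu,\mu)$, which holds for all continuous payoffs on the square.
\end{remark}

We now fix the scale and let the continuous function vary. For a scale $h$, define
\[
\Gamma(h)=\min_{\substack{\alpha,\beta,\gamma\geq0\\ \alpha+\beta+\gamma=1}}\ \sup_{t\in[0,1]}G_t(\alpha,\beta,\gamma),
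\]
where
\[
G_t(\alpha,\beta,\gamma)=\max\{\alpha\rho_t,\beta\lambda_t\}+\max\{\beta\rho_t,\gamma\lambda_t\}.
\]

\begin{theorem}\label{scale}
Let $h$ be a scale. For all compact Hausdorff spaces $X,Y$ and every continuous $u:X\times Y\to[0,1]$, we have $\gap(h\circ u)\leq\Gamma(h)$. Moreover, $\Gamma(h)$ is the supremum of $\gap(h\circ u)$ over the Lipschitz functions $u:[0,1]^2\to[0,1]$.
\end{theorem}
\begin{proof}
First we prove the upper bound. Let $f=h\circ u$, and let $\alpha,\beta,\gamma\geq0$ have sum $1$. By Lemma \ref{four}(i),
\[
\gap(f)\leq\big(\alpha P(f)-(\alpha+\beta)P_0(f)\big)+\big((\beta+\gamma)Q_0(f)-\gamma Q(f)\big).
\]
When we substitute \eqref{formula}, the terms $R(f)$ cancel. By \eqref{mass}, the contributions of a point $t$ to the two brackets are at most
\begin{align*}
\alpha\rho_tP^+(t)+\beta\lambda_tP^-(t)&\leq m_t\max\{\alpha\rho_t,\beta\lambda_t\},\\
\beta\rho_tQ^+(t)+\gamma\lambda_tQ^-(t)&\leq m_t\max\{\beta\rho_t,\gamma\lambda_t\},
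\end{align*}
respectively. Since $\sum_tm_t\leq1$, we obtain $\gap(f)\leq\Gamma(h)$.

For the converse, let $K\subset\R^4$ be the closed convex hull of all the vectors $z(t,k)$. It is compact, and the averages considered in Lemma \ref{lottery} are dense in it. By Lemmas \ref{fill} and \ref{lottery}, the supremum in the statement is at least
\begin{align*}
M&=\max_{(p,p_0,q,q_0)\in K}\big(\min\{p,q_0\}-\max\{p_0,q\}\big)\\
&=\min_{\alpha,\kappa\in[0,1]}\ \max_{(p,p_0,q,q_0)\in K}\big(\alpha p+(1-\alpha)q_0-\kappa p_0-(1-\kappa)q\big),
\end{align*}
where the second equality is the finite-dimensional minimax theorem.

Subtract $h(t)$ from each coordinate of $z(t,k)$, which does not change the last bracket. The four rows of the table then give all combinations of
\[
(p,p_0)\in\{(\rho_t,0),(-\lambda_t,-\lambda_t)\}\quad\mbox{and}\quad(q,q_0)\in\{(\rho_t,\rho_t),(-\lambda_t,0)\}.
\]
So the maximum of the bracket over the four vectors $z(t,k)$ is
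\[
\max\{\alpha\rho_t,(\kappa-\alpha)\lambda_t\}+\max\{(\kappa-\alpha)\rho_t,(1-\kappa)\lambda_t\}.
\]
This equals $G_t(\alpha,\kappa-\alpha,1-\kappa)$ if $\kappa\geq\alpha$, and it is at least $G_t(\kappa,0,1-\kappa)$ if $\kappa<\alpha$. Taking the supremum over $t$, we get $M\geq\Gamma(h)$.
\end{proof}

As a consequence, Glicksberg's theorem \cite{G50} covers every scale that preserves the minimax theorem.

\begin{corollary}
Let $h$ be a discontinuous scale, $\lambda=\max_t\lambda_t$ and $\rho=\max_t\rho_t$. Then
\[
\frac{\lambda\rho}{\lambda+\rho}\leq\Gamma(h)\leq\frac{\lambda\rho(\lambda+\rho)}{\lambda^2+\lambda\rho+\rho^2}.
\]
Hence $h\circ u$ has a value for every continuous $u:[0,1]^2\to[0,1]$ if, and only if, $h$ is everywhere left-continuous or everywhere right-continuous.
\end{corollary}
\begin{proof}
We have $\sup_tG_t(\alpha,\beta,\gamma)\geq\max\{(\alpha+\beta)\rho,(\beta+\gamma)\lambda\}$, and the two coefficients add up to at least $1$. This gives the lower bound. For the upper bound, take $(\alpha,\beta,\gamma)$ proportional to $(\lambda^2,\lambda\rho,\rho^2)$. The last assertion now follows from Theorem \ref{scale}.
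\end{proof}

\section{Results under stronger and weaker assumptions}\label{other}
Consider a pseudo-continuous payoff on compact convex subsets of Euclidean spaces. If it is quasi-concave for the maximizer and quasi-convex for the minimizer, it has a saddle point by the theorem of Morgan and Scalzo \cite{MS07}. The minimax inequality in \cite[Proposition 4.2]{Cotrina} needs only the first of these two conditions. We show that this condition alone does not improve the constant $1/3$.

\begin{proposition}
Let $X$ be a triangle, $Y=[0,5]$ and $c<1/3$. There is a pseudo-continuous function $f:X\times Y\to\R$ such that $f(\cdot,y)$ is quasi-concave for every $y$ and $\gap(f)>c\,\osc f$.
\end{proposition}
\begin{proof}
Let $e_i$ be the vertices of $X$ and $x_i$ the barycentric coordinates, with $i\in\Z_3$. Write the points of $A=[0,1]\cup[2,3]\cup[4,5]$ as $2j+s$, with $j\in\{0,1,2\}$ and $s\in[0,1]$. Define
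\begin{align*}
\varphi_{j,s}(x)&=\min\{x_j-2x_{j-1},\ x_{j+1}-2x_{j-1}+s,\ 1-x_j\},\\
u(x,2j+s)&=\max\{\varphi_{j,s}(x),\ s\,\varphi_{j,s}(x)\}.
\end{align*}
Then $u$ is continuous on $X\times A$, with values in $[-2,1]$. It has the sign of $\varphi_{j,s}$ when $s>0$, and it is the positive part of $\varphi_{j,0}$ when $s=0$. For $y\notin A$ put
\[
u(x,y)=\min\{1,\ u(x,\pi(y))+6\dist(y,A)\},
\]
where $\pi(y)$ is a point of $A$ nearest to $y$. At the midpoints of the two gaps this equals $1$ for either choice of $\pi(y)$, so $u$ is continuous on $X\times Y$. Each $u(\cdot,y)$ is a nondecreasing function of a concave function, and so it is quasi-concave. Let $g=\sgn u$.

Suppose that the maximizer plays $(1-\tau)e_i+\tau e_{i-1}$, with $i$ uniform and $\tau\downarrow0$. Against $2j+s$, the payoffs for $i=j+1,\,j,\,j-1$ are eventually $1,1,-1$ if $s>0$, and $1,0,0$ if $s=0$. Since $g(x,y)\geq g(x,\pi(y))$, Lemma \ref{fatou} gives $\uv(g)\geq\frac13$.

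Suppose now that the minimizer plays $2j+s$, with $j$ uniform and $s\downarrow0$. The payoff $g(x,2j+s)$ is eventually $-1$ unless
\[
\min\{x_j,x_{j+1}\}\geq2x_{j-1}.
\]
If this holds for two values of $j$, then two coordinates of $x$ are each at least twice the other, so they vanish and $x$ is a vertex. At a vertex the three payoffs are $0,0,-1$. At any other point at least two of them are eventually $-1$. Hence $\lv(g)\leq-\frac13$.

Since $\osc g=2$, the function $f=g+\varepsilon u$ has the required properties for small $\varepsilon>0$.
\end{proof}

Pseudo-continuity is not preserved by addition, see \cite[Remark 2.1]{Cotrina}. For sums the optimal constant is different.

\begin{proposition}
If $f_1,\dots,f_n$ are pseudo-continuous on the compact Hausdorff space $X\times Y$, then
\[
\gap(f_1+\dots+f_n)\leq\tfrac12(\osc f_1+\dots+\osc f_n).
\]
The constant $1/2$ is optimal already for $n=2$ and $X=Y=[0,1]$.
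\end{proposition}
\begin{proof}
Apply Lemma \ref{four} to the sum $f$. We obtain
\[
2\gap(f)\leq\sum_k\big((P-P_0)(f_k)+(Q_0-Q)(f_k)\big).
\]
A constant $f_k$ contributes zero. Any other $f_k$ can be written as in Remark \ref{norm}. By \eqref{diff}, its contribution is at most the largest right jump plus the largest left jump of its scale, and hence at most $\osc f_k$.

For optimality, let $w(x,y)=(1-x)\max\{x-y,0\}$ and
\[
f_1=\one_{\{w>0\}}+\varepsilon w,\qquad f_2=\one_{\{y=1\}}+\varepsilon y.
\]
Both functions are pseudo-continuous, with oscillation at most $1+\varepsilon$. The sum of the two indicators tends to $1$ as $x\uparrow1$ for each $y$, and to $0$ as $y\uparrow1$ for each $x$. By Lemma \ref{fatou}, $\gap(f_1+f_2)\geq1-2\varepsilon$.
\end{proof}

Finally, upper semicontinuity suffices in Glicksberg's theorem, but Theorem \ref{main} admits no such weakening.

\begin{proposition}
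Let $X=Y=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the positive integers, and let $c<1$. There is a bounded upper pseudo-continuous function $f$ on $X\times Y$, pseudo-continuous in each variable separately, such that $\gap(f)>c\,\osc f$.
\end{proposition}
\begin{proof}
For $\varepsilon>0$, put $f(\infty,j)=0$ for all $j$ and, for finite $i$,
\[
f(i,j)=\begin{cases}1+\varepsilon/i&\mbox{if }j<i\mbox{ or }j=\infty,\\-\varepsilon/j&\mbox{if }i\leq j<\infty.\end{cases}
\]
Let $r$ be a value of $f$. If $r>0$, the set $\{f\geq r\}$ is finite. If $r\leq0$, its complement consists of isolated points. Thus $f$ is upper pseudo-continuous, and so are its sections.

If $r$ is a value of a section, then the set where that section is at most $r$ is finite or contains $\infty$. So it is closed, and the sections are also lower pseudo-continuous.

As $n\to\infty$ through the integers, $f(n,j)\to1$ for every $j\in Y$ and $f(i,n)\to0$ for every $i\in X$. Lemma \ref{fatou} gives $\gap(f)\geq1$, while $\osc f=1+2\varepsilon$. It remains to take $\varepsilon$ small.
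\end{proof}

\end{document}
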